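# Offline Equilibrium Learning with Linear $q^\pi$-Realizability Needs Unilateral Coverage Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a Nash equilibrium of an $H$-stage Markov game from logged trajectories. In tabular games, linear Markov games and Bellman complete classes, it is enough that the data cover an equilibrium and its unilateral deviations. We determine what happens when the only structural assumption is that every policy has action values linear in $d$ known features.

Unilateral coverage of an equilibrium is then no longer enough: zero-sum games with six features can require $\Omega(2^H)$ trajectories. Efficient learning returns once unilateral deviations from the *behavior policy* are covered as well. If the two coverage coefficients are $C_\star$ and $C_0$, then $\tilde O(C_\star C_0H^7d^3/\epsilon^2)$ trajectories give an $\epsilon$-equilibrium of a zero-sum game in polynomial time. The same sample bound holds in general-sum games, given a finite class that contains the covered equilibrium. The factor $C_\star C_0/\epsilon^2$ cannot be improved.

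Our learner builds on the idea of Tkachuk et al. (2024) that trajectories let one simulate skipping the states where actions do not matter. The new difficulty is that an opponent cannot be made to skip.

## 1 Introduction

In offline equilibrium learning, a learner receives episodes of a Markov game played by a behavior policy. It must propose a policy from which no player gains much by deviating.

Two kinds of assumptions make this possible. The first concerns the data. Cui and Du (2022a) showed that covering an equilibrium does not suffice, and identified the right condition for tabular zero-sum games. This condition, *unilateral coverage*, asks the data also to cover every deviation of one player from the equilibrium. The second kind concerns representation. The extensions to large state spaces that we know of assume linear transitions or Bellman completeness (Zhong et al., 2022; Xiong et al., 2022; Zhang et al., 2023).

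For a single agent, these representation assumptions can be dropped. Tkachuk et al. (2024) showed that *linear $q^\pi$-realizability*, which constrains only the action values of policies, suffices when the data are trajectories that cover every policy. With one player, that coverage condition is exactly unilateral coverage. The two lines of work therefore leave a question:

> *Do trajectory data and unilateral coverage suffice to learn an equilibrium under linear $q^\pi$-realizability? If not, what coverage does?*

We answer both parts. Unilateral coverage of an equilibrium does not suffice. It does suffice together with unilateral coverage of the behavior policy, and the sample complexity is governed by the product of the two coefficients. Neither condition involves joint deviations by several players.

| Work | Game | Data | Structure | Result |
|---|---|---|---|---|
| Cui and Du (2022a) | zero-sum | Uni$(\pi^\star)$ | tabular | ✓ |
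| Zhong et al. (2022) | zero-sum | Uni$(\pi^\star)$ | linear Markov game | ✓ |
| Zhang et al. (2023) | general-sum | Uni$(\pi^\star)$ | Bellman complete | ✓ |
| Tkachuk et al. (2024) | one player | Conc, Traj | $q^\pi$ | ✓ |
| **Theorems 1 and 2** | zero- and general-sum | Uni$(\pi^\star)$, **Uni$(\pi^0)$**, Traj | $q^\pi$ | ✓ |
| **Theorem 3** | zero-sum | Uni$(\pi^\star)$, Traj | $q^\pi$ | ✗ |
| Foster et al. (2022) | one player | Conc | $q^\pi$ | ✗ |

*Table 1. Uni is unilateral coverage of an equilibrium $\pi^\star$ or of the behavior policy $\pi^0$. Conc is coverage of all policies, Traj is trajectory data, and $q^\pi$ is linear $q^\pi$-realizability. The last column says whether polynomially many samples suffice.*

## 2 Related Works

**Lower bounds:** Cui and Du (2022a) and Zhong et al. (2022) show that deviations from the equilibrium must be covered. In their models, covering these deviations removes the hardness. Foster et al. (2022) rule out efficient single-agent learning under all-policy realizability, but their data are separate transitions. Jia et al. (2024) and Liu et al. (2026) give lower bounds for trajectories, with only the target or optimal policy realizable. Our lower bound allows both trajectories and realizability of all policies. It borrows hidden state labels from Foster et al., and the device of redrawing a hidden state from the replicator of Jia et al. Its last stage resembles the uncovered choice in Liu et al.

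**Upper bounds:** Tabular games are treated by Cui and Du (2022a,b) and Yan et al. (2024), linear Markov games by Zhong et al. (2022) and Xiong et al. (2022), and Bellman complete classes by Zhang et al. (2023). From these works we take pessimistic minimax backups, and the selection of a candidate by an upper bound on its equilibrium gap.

Skipping low-range states is due to Weisz et al. (2023), and simulating it on logged trajectories is due to Tkachuk et al. (2024). Later single-agent work treats evaluation (Tkachuk et al., 2025; *Safe to Switch*, 2026) and computational efficiency (Zheng, 2026). Our single pass of certified regressions is close in spirit to Zheng's learner, and we claim no novelty for that ingredient. Falling back on the behavior policy also appears in Laroche et al. (2019). What is new here is the control of a player who deviates during the skips, and the proof that its price is necessary.

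## 3 Setting

There are $m$ players. The state space is finite but arbitrarily large. It is split into stages $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$ and $\mathcal S_{H+1}=\{s_\top\}$. At $s\in\mathcal S_h$, each player $i$ picks an action $a_i$ from a finite set that may depend on $s$. The state and the joint action $a$ determine the law of the rewards $R_{i,h}\in[0,1]$, with means $r_i(s,a)$, and of the next state in $\mathcal S_{h+1}$. We write $R_{i,h:t}$ for $R_{i,h}+\dots+R_{i,t}$.

A *policy* $\pi=\pi_1\times\dots\times\pi_m$ assigns to each state a product distribution over joint actions. We use the following notation.

- $v_i^\pi$ and $q_i^\pi$ are the value and action-value functions of player $i$.
- $\nu_h^\pi$ is the law of $(S_h,A_h)$ when $\pi$ is run from $s_1$.
- $\mathbb E_{\pi,s,a}$ is the expectation when $a$ is played at $s$ and $\pi$ is followed afterwards.
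- $g(s,\pi)$ and $g(s,a_i,\pi_{-i})$ are the averages of $g(s,\cdot)$ over the actions drawn from $\pi$ or $\pi_{-i}$.

Let $\mathrm{Dev}_i(\pi)$ be the set of policies of the form $\sigma_i\times\pi_{-i}$. Define
$$\mathrm{br}_i(\pi)=\max_{\sigma\in\mathrm{Dev}_i(\pi)}v_i^\sigma(s_1),\qquad \mathrm{Gap}(\pi)=\max_i\big(\mathrm{br}_i(\pi)-v_i^\pi(s_1)\big).$$
A deviating player faces an MDP, so history-dependent deviations gain no more. A policy is an *$\epsilon$-equilibrium* if its gap is at most $\epsilon$, and an *equilibrium* if its gap is zero.

The game is *zero-sum* if $m=2$ and the two rewards add up to $1$ at every stage. In that case
$$\mathrm{Gap}(\pi)\le \mathrm{br}_1(\pi)+\mathrm{br}_2(\pi)-H\le 2\,\mathrm{Gap}(\pi).\tag{1}$$

### 3.1 Assumptions and Problem Statement

**Assumption 1 (Linear $q^\pi$-realizability).** There is a known map $\phi(s,a)\in\mathbb R^d$ such that, for every policy $\pi$, player $i$ and stage $h$, the restriction of $q_i^\pi$ to stage $h$ is linear in $\phi$.

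We need no bounds on the norms of features or parameters.

**Assumption 2 (Trajectory data).** The learner receives $n$ independent full trajectories of a known behavior policy $\pi^0$. For convenience, $H$ divides $n$.

Write $\mu_h=\nu_h^{\pi^0}$ and $\|g\|_{\mu_h}=(\mathbb E_{\mu_h}g^2)^{1/2}$.

**Definition 1 (Unilateral concentrability).** With the convention $0/0=0$,
$$C(\pi)=\max_i\ \sup_{\sigma\in\mathrm{Dev}_i(\pi)}\ \max_{h,s,a}\ \frac{\nu_h^\sigma(s,a)}{\mu_h(s,a)}.$$

**Problem 1.** Suppose Assumptions 1 and 2 hold and some equilibrium $\pi^\star$ has $C(\pi^\star)\le C_\star$. Can an $\epsilon$-equilibrium be learned from $\mathrm{poly}(d,H,C_\star,1/\epsilon)$ trajectories?

The following condition turns out to be the missing one.

**Assumption 3 (Unilateral coverage of the behavior policy).** The learner knows a number $C_0\ge C(\pi^0)$.

The two conditions together are much weaker than coverage of all policies. For example, let two players repeat matching pennies until the first mismatch, and let $\pi^0$ be the uniform policy, which is an equilibrium. A lone deviator cannot change the law of the state, so both coefficients equal $2$. Acting together, the players can inflate the probability of reaching the last round by $2^{H-1}$.

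## 4 Result

Fix $\delta\in(0,1)$. Let $M=1$ in Theorem 1 and $M=|\Pi_0|$ in Theorem 2. Set
$$L=\log\frac{7mdHMn}{\delta},\qquad \mathrm{err}(\pi)=108\sqrt{\frac{C(\pi)\,C_0\,H^7d^3L^3}{n}}.$$
The learner is defined in Section 4.4, and the next two theorems are proved in Section 5.

**Theorem 1 (Zero-sum games).** Under Assumptions 1–3, with probability at least $1-\delta$, the output $\hat\pi$ satisfies
$$\mathrm{Gap}(\hat\pi)\le 2\inf_\pi\big\{\mathrm{Gap}(\pi)+\mathrm{err}(\pi)\big\},$$
where the infimum is over all policies. In particular, if some equilibrium has $C(\pi^\star)\le C_\star$, then $\tilde O(C_\star C_0H^7d^3/\epsilon^2)$ trajectories give an $\epsilon$-equilibrium. The running time is polynomial in $n$, $H$, $d$ and the number of joint actions.

**Theorem 2 (General-sum games).** Let $\Pi_0$ be a given finite set of policies. Under Assumptions 1–3, with probability at least $1-\delta$,
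$$\mathrm{Gap}(\hat\pi)\le\min_{\pi\in\Pi_0}\big\{\mathrm{Gap}(\pi)+2\,\mathrm{err}(\pi)\big\}.$$

Deviations in Theorem 2 are not restricted to $\Pi_0$. The bound depends explicitly on $m$ only through a logarithm.

The next theorem, proved in Appendix C, answers Problem 1 in the negative.

**Theorem 3 (Both coefficients are necessary).** Let $H\ge3$, $48\le C_\star\le C_0\le\infty$, $0<\epsilon\le1/40$, and
$$n\le10^{-6}\,C_\star\min\{C_0/\epsilon^2,\ 2^H\}.$$
There is a family of zero-sum games that share their states, actions, behavior policy, a feature map with $d=6$, and a set $\Pi_0$ of four policies, such that:

1. Every game satisfies Assumption 1 and has $C(\pi^0)\le C_0$.
2. In every game, some $\pi^\star\in\Pi_0$ is an equilibrium from every state and has $C(\pi^\star)\le C_\star$.
3. For every learner that knows the family and receives $n$ trajectories, there is a game in which $\mathrm{Gap}(\hat\pi)>\epsilon$ with probability at least $1/8$.

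Taking $C_0=\infty$ gives an exponential lower bound with constant $C_\star$, $d$ and $\epsilon$. Taking $H=\lceil\log_2(C_0/\epsilon^2)\rceil$ shows that the factor $C_\star C_0/\epsilon^2$ in Theorems 1 and 2 is optimal up to logarithms.

The second coefficient is needed to play the game, but not to estimate its value.

**Corollary 4.** In a zero-sum game satisfying only Assumptions 1 and 2, run the learner with $C_0$ set to $1$. With probability at least $1-\delta$, the number $f_1^+(s_1)$ that it computes is within $108\sqrt{C(\pi^\star)H^7d^3L^3/n}$ of $v_1^{\pi^\star}(s_1)$, for every equilibrium $\pi^\star$.

### 4.1 Background Theory

Following Weisz et al. (2023), define
$$\mathrm{range}(s)=\max_i\ \sup_\pi\ \max_{a,a'}\ \big(q_i^\pi(s,a)-q_i^\pi(s,a')\big).$$
Let $\mathcal L_h$ be the span of the stage-$h$ restrictions of all the functions $q_i^\pi$. Every member of $\mathcal L_h$ is linear in $\phi$. It is also constant in the action at each state of range zero.

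The next lemma is an exact version, for games, of the skipping lemmas of Weisz et al. (2023) and Tkachuk et al. (2024). It says that arbitrary values may be placed on states of positive range without losing linearity. The proof is in Appendix A.

**Lemma 1 (Linear backups).** Fix $i$ and $h$. Let $V$ be a function on the states of stages after $h$, with $V(s_\top)=0$. On stages $h,\dots,H$, put $Q(s,a)=r_i(s,a)+\mathbb E[V(S')\mid s,a]$, where $S'$ is the next state. Suppose that
$$\min_aQ(s,a)\le V(s)\le\max_aQ(s,a)$$
at every state of range zero in stages $h+1,\dots,H$. Then the stage-$h$ restriction of $Q$ lies in $\mathcal L_h$.

### 4.2 The Benefit of Trajectory Data

Let $D$ be a set of *decision states* containing $s_\top$, and let $f$ assign values to them. Starting from stage $h$, let $\tau$ be the first later stage with $S_\tau\in D$. Each logged trajectory gives a sample of
$$R_{i,h:\tau-1}+f(S_\tau).$$
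If the decision states in stages $h+1,\dots,H$ have positive range and $f(s_\top)=0$, Lemma 1 makes the conditional mean of this target linear in $\phi(S_h,A_h)$. This is the regression target of Tkachuk et al. (2024). It describes what happens when *every* player follows $\pi^0$ between decision states.

### 4.3 Intuition Behind our Learner

The learner declares a decision state when two joint actions have disjoint confidence intervals there, since this proves that the range is positive. Everywhere else it skips, and its output follows $\pi^0$.

A state may be skipped because actions do not matter there, or because the data are too thin to tell. An opponent can exploit states of the second kind. We cannot penalize such a state directly: if its range is zero, the penalty may destroy linearity at earlier stages.

We therefore charge the penalty to the preceding decision state. Consider the most that one player can gain by deviating during the coming skip. By Lemma 1 this gain is a *linear* function of the features, although we never observe it. The other players follow $\pi^0$ during the skip, so Assumption 3 makes the gain small in mean square under the data. A linear function that is small on the data is bounded everywhere by a multiple of the usual confidence width.

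This leads to two radii. A small radius $\beta$ decides which states to skip, and a large radius $B$ pays for deviations during skips. The choice of $B$ depends on $\beta$, but $\beta$ does not depend on $B$. Hence the radii do not compound over the stages.

### 4.4 Learner

Split the data into $H$ batches of $N=n/H$ trajectories, and set
$$\beta=H\sqrt{dL},\qquad B=18H\beta\sqrt{C_0dL}.$$
Let $\mathrm{clip}_h$ project onto $[0,H-h+1]$. A *pass* defines a set $D$, a policy $\hat\pi$, and upper and lower values $f_i^\pm$ on $D$. It starts with $s_\top\in D$ and $f_i^\pm(s_\top)=0$. For $h=H,\dots,1$, it uses the trajectories $(s_t^j,a_t^j,r_t^j)_t$, $j\le N$, of batch $h$ as follows.

1. **Widths.** Let $X_h=\sum_j\phi(s_h^j,a_h^j)\phi(s_h^j,a_h^j)^\top$. On stage $h$, put
$$u(s,a)=\min\Big\{1,\ \sup\{|\langle\phi(s,a),\theta\rangle|:\theta^\top X_h\theta\le1\}\Big\}.$$

2. **Regressions.** For each player and sign, regress $r^j_{i,h:\tau-1}+f_i^\pm(s^j_\tau)$ on $\phi(s_h^j,a_h^j)$. Let $\hat\theta_i^\pm$ be a least-squares solution, and put
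$$\hat q_i^\pm=\mathrm{clip}_h\langle\phi,\hat\theta_i^\pm\rangle,\qquad \bar q_i^\pm=\mathrm{clip}_h(\hat q_i^\pm\pm Bu).$$

3. **Decision states.** A state $s\in\mathcal S_h$ belongs to $D$ if $h=1$, or if for some player, sign and joint actions $a,a'$,
$$\hat q_i^\pm(s,a)-\hat q_i^\pm(s,a')>\beta\big(u(s,a)+u(s,a')\big).\tag{2}$$

4. **Policy and values.** Outside $D$, let $\hat\pi(s)=\pi^0(s)$. On $D$, choose $\hat\pi(s)$ by one of the rules below, and put
$$f_i^+(s)=\max_{a_i}\bar q_i^+(s,a_i,\hat\pi_{-i}),\qquad f_i^-(s)=\bar q_i^-(s,\hat\pi).$$

**Zero-sum rule.** Run one pass. On $D$, breaking ties in a fixed way, take mixed actions
$$\hat\pi_2(s)\in\arg\min_y\max_{a_1}\bar q_1^+(s,a_1,y),\qquad \hat\pi_1(s)\in\arg\min_x\max_{a_2}\bar q_2^+(s,x,a_2).$$

**General-sum rule.** Run one pass for each $\pi\in\Pi_0$, with $\hat\pi=\pi$ on $D$. Output the policy $\hat\pi$ of the pass with the smallest certificate $\max_i\big(f_i^+(s_1)-f_i^-(s_1)\big)$.

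All these functions are evaluated only at states that occur in the data or during deployment. The zero-sum learner thus solves $O(H)$ least-squares problems and $O(nH)$ matrix games, which gives the stated running time.

## 5 Proof of Theorems 1 and 2

Fix a pass. For a policy $\sigma$ and a pair $(s,a)$ of stage $h$, define
$$T_i^{\pm,\sigma}(s,a)=\mathbb E_{\sigma,s,a}\big[R_{i,h:\tau-1}+f_i^\pm(S_\tau)\big]\in[0,H-h+1].$$
Let $Q_i^\pm=T_i^{\pm,\pi^0}$ be the mean of the regression target. Let $V_i^\pm(s)$ equal $f_i^\pm(s)$ on $D$ and $Q_i^\pm(s,\pi^0)$ outside $D$. Then $Q_i^\pm(s,a)=r_i(s,a)+\mathbb E[V_i^\pm(S')\mid s,a]$. Telescoping gives, for every policy $\sigma$,
$$f_i^\pm(s_1)-v_i^\sigma(s_1)=\sum_{h=1}^H\mathbb E_{\nu_h^\sigma}\big[V_i^\pm(S)-Q_i^\pm(S,A)\big].\tag{3}$$

The main lemma is proved in Appendix B. Put $\kappa=3\sqrt{dL/N}$.

**Lemma 2 (Two radii).** Under Assumptions 1 and 2, with probability at least $1-\delta$, the following hold for every pass, stage $h$, player and sign.

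- (a) $\|u\|_{\mu_h}\le\kappa$.
- (b) $|\hat q_i^\pm-Q_i^\pm|\le\beta u$ at every pair of stage $h$.
- (c) If Assumption 3 holds, then $T_i^{+,\sigma}\le\bar q_i^+$ at every pair of stage $h$, for all $\sigma\in\mathrm{Dev}_i(\pi^0)$.

We work on this event. Let $w(s,a)=2\beta\big(u(s,a)+u(s,\pi^0)\big)$. Outside $D$ the test (2) fails, so (b) gives
$$|Q_i^\pm(s,a)-Q_i^\pm(s,a')|\le2\beta\big(u(s,a)+u(s,a')\big).$$
Average over $a'\sim\pi^0(s)$, and use (a) with Jensen's inequality. This yields
$$|Q_i^\pm(s,a)-V_i^\pm(s)|\le w(s,a)\ \text{ for }s\notin D,\qquad \|w\|_{\mu_h}\le4\beta\kappa.\tag{4}$$
At any one stage, (4) uses only (a) and (b) at that stage.

Now fix a comparator $\pi$ with $C(\pi)<\infty$. For any $\sigma\in\mathrm{Dev}_i(\pi)$ and any function $g$, we have $\mathbb E_{\nu_h^\sigma}g\le\sqrt{C(\pi)}\,\|g\|_{\mu_h}$. Since $5\beta\le B$,
$$\sum_{h=1}^H\mathbb E_{\nu_h^\sigma}\big[(B+\beta)u+w\big]\le 2HB\kappa\sqrt{C(\pi)}=\mathrm{err}(\pi).\tag{5}$$

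We bound four terms for each player $i$:
$$\begin{aligned}(\mathrm I)&=\mathrm{br}_i(\hat\pi)-f_i^+(s_1),&(\mathrm{II})&=f_i^-(s_1)-v_i^{\hat\pi}(s_1),\\(\mathrm{III})&=f_i^+(s_1)-\mathrm{br}_i(\pi),&(\mathrm{IV})&=v_i^\pi(s_1)-f_i^-(s_1).\end{aligned}$$

**Bounding (I).** Let $\sigma=\sigma_i\times\hat\pi_{-i}$. We show by backward induction that $v_i^\sigma\le f_i^+$ on $D$. Both sides vanish at $s_\top$.

Outside $D$, the policy $\sigma$ agrees with $\tilde\sigma=\sigma_i\times\pi^0_{-i}$, which belongs to $\mathrm{Dev}_i(\pi^0)$. For $s\in D\cap\mathcal S_h$, the induction hypothesis and Lemma 2(c) give
$$q_i^\sigma(s,a)=\mathbb E_{\tilde\sigma,s,a}\big[R_{i,h:\tau-1}+v_i^\sigma(S_\tau)\big]\le T_i^{+,\tilde\sigma}(s,a)\le\bar q_i^+(s,a).$$
Averaging over $a\sim\sigma(s)$ gives $v_i^\sigma(s)\le f_i^+(s)$. Hence $(\mathrm I)\le0$.

**Bounding (II).** The policy $\hat\pi$ agrees with $\pi^0$ outside $D$. The same induction, now with Lemma 2(b) and $B\ge\beta$, gives $q_i^{\hat\pi}\ge Q_i^-\ge\bar q_i^-$. So $v_i^{\hat\pi}\ge f_i^-$ on $D$, and $(\mathrm{II})\le0$.

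**Bounding (III).** Suppose that
$$f_i^+(s)\le\max_{a_i}\bar q_i^+(s,a_i,\pi_{-i})\quad\text{for all } s\in D\setminus\{s_\top\}.\tag{6}$$
Under the zero-sum rule this holds for every $\pi$. Under the general-sum rule it holds in the pass for $\pi$.

Let $\sigma_i$ play the maximizer in (6) on $D$ and any action elsewhere, and let $\sigma=\sigma_i\times\pi_{-i}$. On $D$,
$$V_i^+(s)\le\bar q_i^+(s,\sigma)\le Q_i^+(s,\sigma)+(B+\beta)u(s,\sigma).$$
Outside $D$, (4) gives $V_i^+(s)\le Q_i^+(s,\sigma)+w(s,\sigma)$. By (3) and (5), $f_i^+(s_1)\le v_i^\sigma(s_1)+\mathrm{err}(\pi)$. Hence $(\mathrm{III})\le\mathrm{err}(\pi)$.

**Bounding (IV).** In the general-sum pass for $\pi$, on $D$ we have
$$V_i^-(s)=\bar q_i^-(s,\pi)\ge Q_i^-(s,\pi)-(B+\beta)u(s,\pi).$$
Use (4) outside $D$, and apply (3) and (5) with $\sigma=\pi$. This gives $(\mathrm{IV})\le\mathrm{err}(\pi)$.

**Combining the Bounds.** In the zero-sum case, (I) and (III) give $\mathrm{br}_i(\hat\pi)\le\mathrm{br}_i(\pi)+\mathrm{err}(\pi)$ for both players and every $\pi$. Theorem 1 follows from (1).

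In the general-sum case, (I) and (II) show that the certificate of each pass is at least the gap of its output. By (III) and (IV), the certificate of the pass for $\pi$ is at most $\mathrm{Gap}(\pi)+2\,\mathrm{err}(\pi)$. Choosing the smallest certificate proves Theorem 2. ∎

**Proof of Corollary 4.** Only (I) used Assumption 3. The bound on (III) gives $f_1^+(s_1)\le v_1^{\pi^\star}(s_1)+\mathrm{err}(\pi^\star)$.

For the other direction, take $\sigma=\pi_1^\star\times\hat\pi_2\in\mathrm{Dev}_2(\pi^\star)$. Since the game is zero-sum, $v_1^\sigma(s_1)\ge v_1^{\pi^\star}(s_1)$. On $D$, Lemma 2(b) gives $V_1^+(s)\ge\bar q_1^+(s,\sigma)\ge Q_1^+(s,\sigma)$. So (3), (4) and (5) give $f_1^+(s_1)\ge v_1^\sigma(s_1)-\mathrm{err}(\pi^\star)$. ∎

## 6 Limitations and Conclusions

Removing Bellman completeness changes which data are needed to solve a Markov game. With linear action values and trajectories, the cost is the product of two unilateral coefficients, one at the equilibrium and one at the behavior policy. Estimating the value of a zero-sum game needs only the first.

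Our upper bounds require exact realizability, because Lemma 1 divides by value differences that may be tiny. They also require a behavior policy under which the players randomize independently, the ability to run it at deployment, and a known bound $C_0$. The general-sum learner enumerates its candidate class. We do not claim that the powers of $H$ and $d$ are optimal, and the lower bound covers only the regime $C_0\ge C_\star$.

## References

- Q. Cui and S. S. Du (2022a). When are offline two-player zero-sum Markov games solvable? *NeurIPS*.
- Q. Cui and S. S. Du (2022b). Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. *NeurIPS*.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.
- Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
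- R. Laroche, P. Trichelair and R. Tachet des Combes (2019). Safe policy improvement with baseline bootstrapping. *ICML*.
- H. Liu, B. Snyder and C.-Y. Wei (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- *Safe to Switch: Target-covered off-policy evaluation via policy replacement* (2026). arXiv:2612.28655.
- V. Tkachuk, C. Szepesvári and X. Tan (2025). Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2510.03494.
- V. Tkachuk, G. Weisz and C. Szepesvári (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809.
- G. Weisz, A. György and C. Szepesvári (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. arXiv:2310.07811.
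- W. Xiong, H. Zhong, C. Shi, C. Shen, L. Wang and T. Zhang (2022). Nearly minimax optimal offline reinforcement learning with linear function approximation: Single-agent MDP and Markov game. arXiv:2205.15512.
- Y. Yan, G. Li, Y. Chen and J. Fan (2024). Model-based reinforcement learning for offline zero-sum Markov games. *Operations Research*.
- Y. Zhang, Y. Bai and N. Jiang (2023). Offline learning in Markov games with general function approximation. *ICML*.
- Z. Zheng (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.
- H. Zhong, W. Xiong, J. Tan, L. Wang, T. Zhang, Z. Wang and Z. Yang (2022). Pessimistic minimax value iteration: Provably efficient equilibrium learning from offline datasets. arXiv:2202.07511.

## Appendix A: Proof of Lemma 1

Let $s'\in\mathcal S_t$ have positive range, with $t>h$. We first show that
$$p_{s'}(s,a)=\mathbb P_{\pi^0,s,a}(S_t=s')$$
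lies in $\mathcal L_h$.

Choose a player $k$, a policy $\pi$ and joint actions $b,b'$ with $c=q_k^\pi(s',b)-q_k^\pi(s',b')\ne0$. Let $\sigma$ follow $\pi^0$ before stage $t$, play $b$ at $s'$, and follow $\pi$ at all remaining states. Define $\sigma'$ in the same way with $b'$. The two policies differ only at $s'$. So $q_k^\sigma-q_k^{\sigma'}=c\,p_{s'}$ on stage $h$, which shows that $p_{s'}\in\mathcal L_h$.

We now prove the lemma by backward induction on $h$. Unrolling the definition of $Q$ along $\pi^0$ gives, on stage $h$,
$$Q=q_i^{\pi^0}+\sum_{t=h+1}^H\sum_{s'\in\mathcal S_t}\big(V(s')-Q(s',\pi^0)\big)\,p_{s'}.$$
For $h=H$ the sum is empty. For $h<H$, the induction hypothesis says that $Q$ lies in $\mathcal L_t$ on each stage $t>h$. If $s'$ has range zero, then $Q(s',\cdot)$ is therefore constant, and the hypothesis on $V$ makes the coefficient of $p_{s'}$ vanish. Every remaining term lies in $\mathcal L_h$. ∎

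## Appendix B: Proof of Lemma 2

**Part (a).** Let $\phi_1,\dots,\phi_N$ be the stage-$h$ features of batch $h$, and let $X^j=\sum_{l\le j}\phi_l\phi_l^\top$. Put
$$x_j=\sup\{\langle\phi_j,\theta\rangle^2:\theta^\top X^{j-1}\theta\le1\},\qquad \ell_j=\min\{1,x_j\}.$$
With $(X^j)^\dagger$ the pseudoinverse, the leverage $\phi_j^\top(X^j)^\dagger\phi_j$ equals $x_j/(1+x_j)$, read as $1$ if $x_j=\infty$. So $\ell_j$ is at most twice this leverage.

Condition on the multiset $\{\phi_1,\dots,\phi_j\}$ and on $\phi_{j+1},\dots,\phi_N$. This determines $\ell_{j+1},\dots,\ell_N$, and leaves $\phi_j$ uniform on the multiset. The leverages of these $j$ vectors sum to at most $d$, so the conditional mean of $\ell_j$ is at most $2d/j$. Apply $e^x\le1+(e-1)x$ on $[0,1]$ for $j=1,\dots,N$ in turn. Since $\sum_j1/j\le L$,
$$\mathbb E\exp\Big(\sum_j\ell_j\Big)\le\exp\big(2(e-1)dL\big).$$

Next let $m_j=\mathbb E[\ell_j\mid\phi_1,\dots,\phi_{j-1}]$. Since $X^{j-1}\preceq X_h$, we have $m_j\ge\|u\|_{\mu_h}^2$. The inequality $e^{-x}\le1-(1-1/e)x$ on $[0,1]$ gives
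$$\mathbb E\exp\Big(\sum_j\big((1-1/e)m_j-\ell_j\big)\Big)\le1.$$
Apply Markov's inequality to both displays. Outside an event of probability $2e^{-L}$,
$$N\|u\|_{\mu_h}^2\le\frac{2(e-1)dL+2L}{1-1/e}\le9dL.$$

**Setting up the induction.** We prove (b) and (c) backwards in $h$, together with a further claim:

- (d) If $h\ge2$, every state of $D\cap\mathcal S_h$ has positive range.

Condition on the batches after $h$, and assume (a)–(d) at all later stages. These batches fix $D$ and $f_i^\pm$ on the later stages. They therefore fix all the functions $T_i^{\pm,\sigma}$ on stage $h$, and they are independent of batch $h$.

We use the following consequence of the definition of $u$. If $g$ is linear in $\phi$ on stage $h$ and $c>0$, then
$$\sum_jg(s_h^j,a_h^j)^2\le c^2\quad\Longrightarrow\quad|g(s,a)|\le c\,u(s,a)\ \text{ wherever }u(s,a)<1.\tag{7}$$

**Parts (b) and (d).** By (d) at later stages, every later nonterminal state of range zero lies outside $D$. There $V_i^\pm$ is an average of $Q_i^\pm$. Lemma 1 shows that $Q_i^\pm\in\mathcal L_h$.

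Condition also on the stage-$h$ pairs of batch $h$. The targets are then independent, lie in $[0,H]$, and have means $Q_i^\pm(s_h^j,a_h^j)$. The vector of fitted values minus these means is the projection of the noise onto a fixed subspace of dimension at most $d$.

By Hoeffding's inequality, each coordinate of this projection in an orthonormal basis exceeds $H\sqrt L$ in absolute value with probability at most $2e^{-L}$. So, outside an event of probability $4mde^{-L}$, all $2m$ projections have norm at most $\beta$.

Clipping does not increase the error, so (7) gives (b) where $u<1$. Where $u=1$, (b) holds because $\beta\ge H$.

If the test (2) succeeds at $s$, then (b) gives $Q_i^\pm(s,a)>Q_i^\pm(s,a')$. Since $Q_i^\pm\in\mathcal L_h$, the state $s$ has positive range. This proves (d).

**Part (c).** Let $Q^*=\max_{\sigma\in\mathrm{Dev}_i(\pi^0)}T_i^{+,\sigma}$. By dynamic programming, a single $\sigma\in\mathrm{Dev}_i(\pi^0)$ attains this maximum at all pairs of stages $h,\dots,H$. Moreover $Q^*(s,a)=r_i(s,a)+\mathbb E[V^*(S')\mid s,a]$, where
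$$V^*(s)=\begin{cases}f_i^+(s),&s\in D,\\ \max_{a_i}Q^*(s,a_i,\pi^0_{-i}),&s\notin D.\end{cases}$$
Lemma 1 applies again. Hence $g=Q^*-Q_i^+$ is linear on stage $h$, and it takes values in $[0,H]$.

Telescoping up to $\tau$ and using (4) at the later stages,
$$g(s,a)=\mathbb E_{\sigma,s,a}\sum_{t=h+1}^{\tau-1}\big(Q_i^+(S_t,A_t)-V_i^+(S_t)\big)\le\mathbb E_{\sigma,s,a}\sum_{t=h+1}^Hw(S_t,A_t).$$
Let $\sigma'$ follow $\pi^0$ through stage $h$ and $\sigma$ afterwards. Then $\sigma'\in\mathrm{Dev}_i(\pi^0)$. Jensen's inequality, Cauchy–Schwarz and Assumption 3 give
$$\|g\|_{\mu_h}^2\le H\sum_{t=h+1}^H\mathbb E_{\nu_t^{\sigma'}}w^2\le16H^2C_0\beta^2\kappa^2.$$

The function $g$ is fixed by the later batches. For independent $Z_j\in[0,1]$, the Chernoff bound gives $\sum_jZ_j\le2\sum_j\mathbb EZ_j+L$ with probability at least $1-e^{-L}$. Apply this to $g^2/H^2$ on batch $h$, and use $N\kappa^2=9dL$:
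$$\sum_jg(s_h^j,a_h^j)^2\le288H^2C_0\beta^2dL+H^2L\le\big(17H\beta\sqrt{C_0dL}\big)^2.$$
By (7) and $g\le H$, we get $g\le17H\beta\sqrt{C_0dL}\;u$ on all of stage $h$. Together with (b), this gives $Q^*\le\hat q_i^++Bu$. Also $Q^*\le H-h+1$, so $Q^*\le\bar q_i^+$, which is (c).

**Failure probability.** Each stage of each pass adds at most $(2+4md+m)e^{-L}\le7mde^{-L}$. Summing over $H$ stages and $M$ passes gives at most $\delta$. ∎

## Appendix C: Proof of Theorem 3

The construction uses the other side of skipping: the dynamics among states of range zero need not be linear. We use such states to make a safe branch and a risky branch look alike.

**The games.** Set $p=16/C_\star\le1/3$ and $\gamma=20\epsilon\le1/2$. Take an integer $K\ge100Hn^2$. A game is specified by a *risky branch* $k\in\{1,2\}$, a *weak guard* $\theta\in\{0,1\}$, and an assignment of hidden bits. The other branch is called *safe*.

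- At $s_1$, player 1 enters branch 1, branch 2, or a sink. The sink has one state per stage and offers no choices.
- At each stage $2,\dots,H-1$, each branch has $2K$ labeled states. Half carry the hidden bit $0$ and half the bit $1$. On entering a branch, the bit is $0$.
- At these states, player 1 either *keeps* the bit or *redraws* it uniformly. Every transition into a labeled state picks uniformly among the states of that branch and stage with the required bit.
- At stage $H$, each branch has a *calm* state and an *exposed* state. The safe branch ends in its exposed state exactly when the bit after the last choice is $1$. The risky branch ends in its exposed state according to a fresh fair coin.
- Calm states offer no choices. At an exposed state, player 1 picks a guard in $\{0,1\}$, while player 2 *attacks* or *passes*. Player 2 has no other choices in the game.

Player 1 is paid only at stage $H$. The reward is $0$ in the sink and Bernoulli$(1/2)$ in both branches, with one exception. An attack against guard $\theta$ in the risky branch makes it Bernoulli$(1/2-\gamma)$.

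The behavior policy enters each branch with probability $p$, makes all other choices of player 1 uniformly, and attacks with probability $1/C_0$.

**Realizability.** On the labeled states of the safe branch, $q_1^\pi=1/2$. On those of the risky branch, $q_1^\pi=1/2-\gamma\rho/2$, where $\rho$ is the probability that $\pi$ plays $(\theta,\text{attack})$ at its exposed state. Neither value depends on the label or the action.

So $q_1^\pi$ and $q_2^\pi$ are constant on the cells of a partition shared by all the games:

- Stage 1 has three cells, one per action.
- Each middle stage has three cells: the two branches and the sink.
- Stage $H$ has six cells: the four attack pairs, all other pairs in the branches, and the sink.

The indicators of these cells give features with $d=6$.

**Equilibrium.** Let $\pi^\star$ enter the safe branch, always keep, use guard $1-\theta$, and never attack. From $s_1$ and from every state of either branch, player 1 then receives $1/2$ whatever player 2 does. No policy gives player 1 more. Thus $\pi^\star$ is an equilibrium from every state. It depends only on $(k,\theta)$, which defines the set $\Pi_0$.

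**Coverage.** Under any policy, the label is uniform given the branch, stage and bit. Under $\pi^0$, each reachable combination of branch and bit has probability at least $p/4$ at its stage. So does each calm or exposed state, and the sink has probability at least $p$. Hence, for every policy, the occupancy ratio is at most $16/p=C_\star$ at all pairs other than attack pairs.

No unilateral deviation from $\pi^\star$ reaches an attack pair. If player 1 deviates, player 2 never attacks. If player 2 deviates, play ends in the calm state of the safe branch. Thus $C(\pi^\star)\le C_\star$.

For deviations from $\pi^0$, the ratio at attack pairs is at most $8/p$ when player 1 deviates. It is at most $C_0$ when player 2 deviates. Thus $C(\pi^0)\le C_0$.

**No output is good in all four cases.** Suppose $\hat\pi$ enters the sink and the two branches with probabilities $x_0,x_1,x_2$. Let $y_k(\theta)$ be its probability of guard $\theta$ at the exposed state of branch $k$. Put
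$$\ell_{k,\theta}=\tfrac12x_0+\tfrac\gamma2\,x_k\,y_k(\theta).$$
In any game with parameters $(k,\theta)$, always attacking holds player 1 to $1/2-\ell_{k,\theta}$. Also $\mathrm{br}_1(\hat\pi)\ge1/2$. By (1), $\mathrm{Gap}(\hat\pi)\ge\ell_{k,\theta}/2$.

The four numbers $\ell_{k,\theta}$ sum to at least $\gamma/2$. So at least one of the four events $E_{k,\theta}=\{\ell_{k,\theta}\ge\gamma/8\}$ always occurs. On $E_{k,\theta}$, the gap in a game with parameters $(k,\theta)$ is at least $\gamma/16>\epsilon$.

**The data do not separate the four cases.** Fix $(k,\theta)$. Randomize the hidden bits by applying an independent uniform permutation to the labels of each branch and stage. Call the dataset without its labels the *erased data*.

A labeled state occurs twice with probability at most $Hn^2/K\le0.01$. When none does, the permuted labels are uniformly random distinct labels, whatever the erased data are. Up to total variation $0.01$, the learner therefore sees the erased data with such labels attached by a rule that does not depend on $(k,\theta)$.

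Let $P_\emptyset$ be the law of the erased data when both branches end by a fair coin and every reward at the end of a branch is Bernoulli$(1/2)$. The true law differs from $P_\emptyset$ in two ways.

1. The end of the safe branch is a fair coin given the actions, unless player 1 keeps at all $H-2$ choices. By coupling, this contributes at most $np\,2^{-(H-2)}\le64\cdot10^{-6}$ to the total variation.
2. One reward is shifted, at a pair visited with probability $p/(4C_0)$ per episode. The KL divergence from Bernoulli$(1/2-\gamma)$ to Bernoulli$(1/2)$ is at most $4\gamma^2$. By Pinsker's inequality, this contributes at most $\sqrt{np\gamma^2/(2C_0)}\le\sqrt{0.0032}<0.06$.

The three contributions sum to less than $1/8$.

Run the learner on data from $P_\emptyset$ with random distinct labels attached. Some event $E_{k,\theta}$ then has probability at least $1/4$. For this $(k,\theta)$, the event has probability at least $1/8$ on the real data, averaged over the hidden bits. The same holds for some fixed assignment of the bits, which gives the required game. ∎
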